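# Robust Failure of Norm Convergence of the Extragradient Method for Pseudomonotone Variational Inequalities in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Lipschitz pseudomonotone mapping on an infinite dimensional Hilbert space for which the extragradient method, with any stepsizes in $(0,1]$, fails to converge in norm from an open set of initial points. The failure persists for every pseudomonotone mapping whose difference from this one has a small Lipschitz constant. In the plane, any prescribed rate of convergence can fail with the same robustness. In particular, strongly pseudomonotone mappings are not dense, in the Lipschitz norm, among Lipschitz pseudomonotone mappings.

**Mathematics Subject Classification (2020).** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality, pseudomonotonicity, extragradient method, diminishing stepsizes, perturbation, norm convergence.

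## 1 Introduction

The extragradient method (EGM) of Korpelevich [2] is a basic solution method for variational inequalities (VIs). Khanh [1, Theorem 3.2] proved that the EGM with non-summable diminishing stepsizes converges in norm, at an explicit rate, for every solvable Lipschitz strongly pseudomonotone VI. He also showed that it can fail for a rotation of the plane [1, Example 4.3]. For pseudomonotone VIs, Vuong [3] obtained weak convergence under sequential weak continuity, with suitable stepsizes bounded away from zero.

The rotation example is fragile. If $F$ is monotone, then $F+\varepsilon I$ is strongly monotone, and so is every perturbation of $F+\varepsilon I$ with Lipschitz constant less than $\varepsilon$. Khanh's theorem therefore covers an open dense set of Lipschitz monotone problems. The classical examples of weak but not strong convergence, due to Genel and Lindenstrauss [4], Baillon [5], Güler [6] and Hundal [7], are also monotone or nonexpansive, and are repaired by an arbitrarily small pull towards a point. For pseudomonotone $F$, Tam, Yao and Yen [8] showed that $F+\varepsilon I$ may fail to be pseudomonotone. That excludes one perturbation. One may still ask whether some other small perturbation always keeps the problem pseudomonotone and restores the conclusion of [1].

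This paper gives a negative answer when perturbations are measured by their Lipschitz constant. In a separable infinite dimensional Hilbert space, we find a relatively open set of Lipschitz pseudomonotone mappings, all with the same unique solution, on which the EGM fails to converge in norm from an open set of initial points. The stepsizes are arbitrary in $(0,1]$. In the plane, we find such an open set of mappings on which a prescribed rate fails and no mapping is strongly pseudomonotone. We know of no earlier examples with these properties.

Two ideas come from earlier work. Slow rotation through successive coordinate planes is the device of [4]–[7]. The fact that unevenly spaced convex level sets obstruct a convex rescaling goes back to de Finetti and Fenchel (see [9]). The new point is that pseudomonotonicity can force a perturbed field to follow the original one. We first fix its direction up to a small angle, and then force its radial component to tend to zero along the iterates.

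Section 2 collects notation and standard facts. Section 3 presents the infinite dimensional example. Section 4 treats the plane and examines the role of the assumptions.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection. We write $B_r$ for the closed ball of radius $r$ about $0$, $\operatorname{Lip}(G)$ for the least Lipschitz constant of $G$ on its domain, and $t_+=\max\{t,0\}$. For $G:K\to H$, put
$$\operatorname{Sol}(K,G)=\{u^*\in K:\langle G(u^*),u-u^*\rangle\ge0\ \ \forall u\in K\}.$$

**Definition 2.1** (See [10]) The mapping $G$ is *pseudomonotone* if, for all $u,v\in K$,
$$\langle G(u),v-u\rangle\ge0\ \Longrightarrow\ \langle G(v),v-u\rangle\ge0 .$$
It is *strongly pseudomonotone* if the last $0$ can be replaced by $\gamma\|v-u\|^2$ for some fixed $\gamma>0$.

The product of a monotone mapping and a positive function is pseudomonotone. The EGM for $G$ starts at $u^0\in K$ and computes
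$$\bar u^k=P_K(u^k-\alpha_kG(u^k)),\qquad u^{k+1}=P_K(u^k-\alpha_kG(\bar u^k)).\tag{1}$$
The stepsizes of [1] satisfy
$$\sum_k\alpha_k=+\infty,\qquad \alpha_k\to0.\tag{2}$$

**Proposition 2.2** *Let $G:K\to H$ be Lipschitz continuous and let $\{u^k\}$ be given by (1).*

*(a) If $\alpha_k\operatorname{Lip}(G)\le1$, then for every $v\in K$,*
$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2-2\alpha_k\langle G(\bar u^k),\bar u^k-v\rangle .$$

*(b) If $G$ is pseudomonotone, then $\operatorname{Sol}(K,G)$ is convex.*

*(c) Suppose that $0\in K$ and $\langle G(u),u\rangle\ge\omega(\|u\|)$ for $u\ne0$, where $\omega$ is positive and nondecreasing. Then (2) implies $\|u^k\|\to0$.*

Property (a) is the computation (9)–(12) of [1], with the last inner product left unestimated. Property (b) follows from Minty's description of the solution set as $\{v\in K:\langle G(u),u-v\rangle\ge0\ \forall u\in K\}$; the proof in [10, Theorem 2.3.5] is valid in $H$. For (c), property (a) shows that $\|u^k\|$ eventually decreases to a limit $r$, and $\|\bar u^k-u^k\|\to0$. If $r>0$, summing (a) contradicts (2).

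We also use two elementary facts. For nonzero $a,b$,
$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|b\|}.\tag{3}$$
For a closed convex cone $A$, one has $p=P_Ax$ if and only if
$$p\in A,\qquad\langle x-p,p\rangle=0,\qquad\langle x-p,a\rangle\le0\quad\forall a\in A.\tag{4}$$

## 3 A Robust Counterexample

Fix $L=10^{-3}$ and $\delta=10^{-8}$. No attempt is made to optimize constants.

**Theorem 3.1** *Let $H$ be separable and infinite dimensional. There exist a Lipschitz pseudomonotone mapping $F:H\to H$ and a nonempty open set $U\subset B_1$ with the following property. Let $K\supset B_3$ be closed and convex, and let $G:K\to H$ be any pseudomonotone mapping with $\operatorname{Lip}(G-F)\le\delta$. Then $\operatorname{Sol}(K,G)=\{0\}$, and for every $u^0\in U$ and all stepsizes $\alpha_k\in(0,1]$, the sequence (1) satisfies*
$$\|u^k\|\ge\tfrac12\qquad\forall k\ge0 .$$
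*If $\sum_k\alpha_k=+\infty$, it converges weakly to $0$, and hence has no norm convergent subsequence.*

Dividing $F$ and $\delta$ by $\bar\alpha$ gives the same result for stepsizes in $(0,\bar\alpha]$. Every positive sequence satisfying (2) is covered in this way.

The proof needs three lemmas. The first turns closeness in the Lipschitz seminorm into closeness of directions, even where the field is very small.

**Lemma 3.2** *Let $\dim H\ge2$. Let $f:H\to\mathbb R$ be convex, with a locally Lipschitz gradient that vanishes exactly at $0$, and put $n=\nabla f/\|\nabla f\|$. Suppose that $n(\tau e)=\operatorname{sign}(\tau)e$ for some unit vector $e$ and all $\tau\ne0$. Then there is a Lipschitz pseudomonotone $F:H\to H$ such that, whenever $K\supset B_3$ and $G:K\to H$ is pseudomonotone with $\operatorname{Lip}(G-F)\le\delta$, one has*
$$\operatorname{Lip}(G)\le L,\qquad G(0)=0,\qquad \operatorname{Sol}(K,G)=\{0\},$$
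*and $\nu=G/\|G\|$ satisfies*
$$\|\nu(u)-n(u)\|\le0.005\qquad(0<\|u\|\le2).\tag{5}$$

**Proof.** Put $\varepsilon=10^{-4}$. We construct a $2$-Lipschitz $F$ for which the assertions about $G(0)$, the solution set and $\nu$ hold whenever $\operatorname{Lip}(G-F)\le\varepsilon$. Multiplying $F$ by $L/3$ then proves the lemma.

*Construction.* For $u\ne0$, let $R(u)$ be the largest $r\le\min\{1,\|u\|\}$ such that $n$ is $(1/r)$-Lipschitz on the open ball of radius $r$ about $u$. Set $R(0)=0$. If $r$ is admissible at $u$, then $r-\|u-v\|$, when positive, is admissible at $v$. Hence $\rho=\varepsilon R$ is $\varepsilon$-Lipschitz, and it is positive off $0$.

Choose a maximal set $Z\subset H\setminus\{0\}$ that contains $\pm e$ and satisfies
$$\|p-q\|\ge\max\{\rho(p),\rho(q)\}\quad\text{for distinct }p,q\in Z.$$
Put $z(u)=\operatorname{dist}(u,Z)$. For $u\neq0$, maximality gives $z(u)<1.1\rho(u)$, and separation shows that $z(u)=0$ only if $u\in Z$. Thus every $u\ne0$ admits $p\in Z$ with
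$$\|u-p\|\le1.5z(u),\qquad\|u-p\|<2\min\{\rho(u),\rho(p)\}.\tag{6}$$

Define $F(0)=0$ and
$$F(u)=(\rho(u)+z(u))\,n(u)\qquad(u\ne0).$$
This is a positive multiple of $\nabla f$, so it is pseudomonotone. If $u\ne0$ and $\|v-u\|\le10\rho(u)$, then $\rho(v)+z(v)\le4\rho(u)$ and
$$\|n(v)-n(u)\|\le\varepsilon\|v-u\|/\rho(u)\le10\varepsilon.\tag{7}$$
Consequently,
$$\|F(v)-F(u)-(z(v)-z(u))n(u)\|\le5\varepsilon\|v-u\|.$$
Together with $\|F(v)\|\le3\varepsilon\|v\|$, this shows that $F$ is $2$-Lipschitz. For such $u,v$ in $K$ it also gives
$$\|G(v)-G(u)-(z(v)-z(u))n(u)\|\le6\varepsilon\|v-u\|.\tag{8}$$

*Directions on $Z$.* Let $p\in Z'=Z\cap B_{5/2}$ and $\tau=\rho(p)/2$. Then $z(p+\tau w)=\tau$ for every unit vector $w$. Pseudomonotonicity and (8) yield
$$\langle G(p),w\rangle\ge0\ \Longrightarrow\ \langle G(p),w\rangle+\tau\big(\langle n(p),w\rangle+6\varepsilon\big)\ge0.\tag{9}$$
Applying (9) to $\pm w$, we get $|\langle n(p),w\rangle|\le6\varepsilon$ for all unit $w\perp G(p)$. Hence $G(p)\ne0$, and $\nu(p)$ lies within $7\varepsilon$ of $n(p)$ or of $-n(p)$. Call $p$ *positive* or *negative* accordingly.

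If $p$ is negative, (9) with $w=-n(p)$ gives $\|G(p)\|\ge\rho(p)/3$. For $q\in Z'$ with $\|q-p\|\le5\rho(p)$, inequality (8) then gives $\|G(q)-G(p)\|\le90\varepsilon\|G(p)\|$. By (7), $q$ is negative too.

The open balls of radius $2\rho(p)$ about the points $p\in Z'$ cover the connected set $B_2\setminus\{0\}$. By the preceding paragraph, a ball with a negative center cannot meet one with a positive center. The points $e$ and $-e$ cannot both be negative, since that pair would violate pseudomonotonicity. So every ball that meets $B_2\setminus\{0\}$ has a positive center.

*Directions elsewhere.* Let $0<\|u\|\le2$ and choose $p$ as in (6). Then $p$ is positive. With $\lambda=\|G(p)\|+z(u)>0$, relations (6)–(8) give
$$\|G(u)-\lambda n(u)\|\le17\varepsilon\|G(p)\|+9\varepsilon z(u)\le17\varepsilon\lambda .$$
Thus $G(u)\ne0$, and (5) follows from (3).

If $G(0)\ne0$, then $\nu(0)$ would lie within $0.005$ of both $e$ and $-e$. Hence $G(0)=0$. The solution set is convex and contains no other point of $B_2$, so it equals $\{0\}$. $\Box$

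We now construct $f$ on $H=\ell^2\times\mathbb R$. Write $u=(x,s)$ and $e=(0,1)$, and identify $\ell^2$ with $\ell^2\times\{0\}$.

**A planar function.** With $M=10^4$, set
$$\Psi(t,\xi)=\frac12\sum_{i\ge0}M^i\big(t-i+(-1)^i\xi\big)_+^2,\qquad y_i=\Big(i+\frac12,\ -\frac{(-1)^i}4\Big).$$
The sum is finite on bounded sets. The function $\Psi$ is convex and nondecreasing in $t$, and
$$\nabla\Psi=\sum_iw_i\,(1,(-1)^i),\qquad w_i=M^i\big(t-i+(-1)^i\xi\big)_+.$$
It has three properties that we need.

* **(P1)** $|\Psi_\xi|\le\Psi_t$. If $t+|\xi|\le0$, then $\Psi=0$ and $\nabla\Psi=0$. If $t+|\xi|\ge2$, then $\Psi>0$ and $\Psi_t\ge1$.
* **(P2)** If $|\xi|\ge1$, then $\operatorname{sign}(\xi)\Psi_\xi\ge0.99\,\Psi_t$.
* **(P3)** At $y_i$ one has $|\Psi_\xi/\Psi_t-(-1)^i|\le0.003$.

Property (P1) is immediate. For (P2), note that $w_{i+1}\ge Mw_i$ whenever $(-1)^i\xi\le-1$. At $y_i$ we have $w_i=M^i/4$, the later weights vanish, and the earlier ones sum to at most $3M^{i-1}$. This proves (P3), with the bound $24/M$.

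**Rotating cones.** For an integer $i\ge1$ and $\theta\in[0,1]$, let $A(i+\theta)$ consist of all $x\in\ell^2$ with nonnegative coordinates such that
$$x_1=\dots=x_{i-1}=0,\qquad x_i\sin(\pi\theta/2)\le x_{i+1}\cos(\pi\theta/2).$$
The two definitions agree at each integer, and these closed convex cones decrease as the parameter grows. Rotations in successive coordinate planes show that
$$\operatorname{dist}(a,A(\tau'))\le2(\tau'-\tau)\|a\|\qquad(a\in A(\tau),\ \tau'\ge\tau).$$

For $j\ge2$, put
$$A_j=A\Big(1+\sum_{l=1}^{j-1}\frac1{400\,l}\Big),\qquad P_j=P_{A_j},\qquad d_j(x)=\|x-P_jx\|.$$
Each fixed coordinate vanishes on $A_j$ for large $j$, so $d_j(x)\to\|x\|$. Moreover,
$$0\le d_{j+1}(x)-d_j(x)\le\frac1{100j}\qquad(\|x\|\le2).\tag{10}$$

Define
$$D_j=\begin{cases}d_j-1/j&\text{if }d_j\ge1/(2j),\\ jd_j^2-3/(4j)&\text{otherwise.}\end{cases}$$
This function is convex and $1$-Lipschitz, and $D_j\ge d_j-1/j$. Its gradient
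$$m_j(x)=\frac{x-P_jx}{\max\{d_j(x),1/(2j)\}}$$
is $2j$-Lipschitz. The formula for $D_j$ is nondecreasing in $d_j$, and its derivative with respect to the parameter $1/j$ is at most $-3/4$. Therefore
$$D_{j+1}-D_j\ge\frac3{4j(j+1)}\ge\frac1{2j^2}.\tag{11}$$

**The function $f$.** Put $\eta_j=j^{-4}$ and
$$f=\sum_{j\ge2}f_j,\qquad f_j(x,s)=c_j\eta_j\,\Psi\Big(\frac{D_j(x)}{\eta_j},\frac s{\eta_j}\Big).$$
Each $f_j$ is convex, $f_j(0)=0$, and
$$\nabla f_j=\lambda_jm_j+\mu_je,\qquad(\lambda_j,\mu_j)=c_j\nabla\Psi(D_j/\eta_j,\,s/\eta_j).$$
Take $c_2=1$. For $j\ge3$, choose $c_j>0$ so small that both the norm and the Lipschitz constant of $\nabla f_j$ on $B_j$ are at most $10^{-3}2^{-j}\min_{i<j}c_i$. Then $f$ is convex, its gradient is Lipschitz on bounded sets, and
$$\sum_{i>j}\|\nabla f_i(u)\|\le10^{-3}c_j\qquad(u\in B_2).\tag{12}$$

Since $D_j(x)+|s|\to\|x\|+|s|$, property (P1) gives $f(u)>0=f(0)$ for $u\ne0$. So $\nabla f$ vanishes exactly at $0$. Since $m_j(0)=0$, we also have $n(\tau e)=\operatorname{sign}(\tau)e$.

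Let $F$ be given by Lemma 3.2, and fix $K$ and $G$ as in Theorem 3.1. In the rest of this section $j\ge1000$. Put
$$T_j=\{(x,s):\ \|x\|\le\tfrac32,\ \ D_{j-1}(x)\le\eta_j,\ \ D_j(x)\ge-\eta_j,\ \ |s|\le5\eta_j\}.$$

**Lemma 3.3** *For $u=(x,s)\in T_j$, the following statements hold.*

*(a) $0.98/j\le d_j(x)\le1.03/j$, and $\langle\nu(u),m_i(x)\rangle\ge0.6$ for $i=j-1,j$.*

*(b) If $|s|\ge2\eta_j$, then $\operatorname{sign}(s)\langle\nu(u),e\rangle\ge1/2$.*

*(c) $\|G(u)\|\le\eta_j/50$.*

**Proof.** We have $d_{j-1}\le1/(j-1)+\eta_j$ and $d_j\ge1/j-\eta_j$. By (10),
$$0.98/j\le d_{j-1}\le d_j\le d_{j+1}\le1.03/j.$$
Hence $m_{j-1},m_j,m_{j+1}$ are unit vectors. For $j-1\le i\le l\le j+1$, the inclusion $P_lx\in A_i$ and (4) give
$$\langle m_i,m_l\rangle=\frac{\langle m_i,x-P_lx\rangle}{d_l}\ge\frac{d_i}{d_l}\ge0.95.$$

By (11) and (P1), $\nabla f_i(u)=0$ for $i\le j-2$, and $\lambda_{j+1}\ge c_{j+1}$. Put $\Lambda=\lambda_{j-1}+\lambda_j+\lambda_{j+1}$. By (12), the terms with $i>j+1$ contribute at most $10^{-3}\Lambda$ to $\nabla f(u)$. Thus
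$$\|\nabla f(u)\|\le1.42\Lambda,\qquad\langle\nabla f(u),m_i\rangle\ge0.94\Lambda\quad(i=j-1,j).$$
If $|s|\ge2\eta_j$, then $|s|\ge\eta_{j-1}$, and (P2) gives $\operatorname{sign}(s)\langle\nabla f(u),e\rangle\ge0.98\Lambda$. Now (5) proves (a) and (b).

Applying (b) at $u_\pm=(x,\pm2\eta_j)$, we obtain
$$\tfrac12\|G(u_+)\|\le\langle G(u_+)-G(u_-),e\rangle\le4L\eta_j.$$
Since $\|u-u_+\|\le7\eta_j$, it follows that $\|G(u)\|\le15L\eta_j\le\eta_j/50$. $\Box$

The bound (5) alone cannot prove the theorem, because a fixed small tilt towards the origin would accumulate along a long path. The next lemma excludes such a tilt. Pseudomonotonicity would force it to double at each of the points $y_i,y_{i-1},\dots$, until it violated (5).

**Lemma 3.4** *If $u=(x,s)\in T_j$, $D_{j-1}(x)\le-j^{-2}$ and $D_j(x)\ge j^{-2}$, then*
$$\langle\nu(u),u\rangle\le3/j.$$

**Proof.** If $P_jx=0$, then $\|u\|\le2/j$ and there is nothing to prove. Otherwise put $m=m_j(x)$ and $v=P_jx/\|P_jx\|$. The vectors $m,e,v$ are orthonormal. For $t,r\ge0$, let
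$$q(t,\xi,r)=P_jx+(1/j+\eta_jt)\,m+\eta_j\xi\,e+\eta_jr\,v.$$
By (4), the $\ell^2$-component of this point projects onto $A_j$ at $P_jx+\eta_jrv$. Hence $D_j=\eta_jt$ and $m_j=m$ there. We have $u=q(t_0,\xi_0,0)$ with $t_0\ge j^2$ and $|\xi_0|\le5$.

Consider the box
$$Q=\{q(t,\xi,r):\ |t-t_0|\le2j,\ \ |\xi|\le5,\ \ 0\le r\le30j\}.$$
Its points are within $40j^{-3}$ of $u$. So $Q\subset B_2\setminus\{0\}$, and $\nabla f_i=0$ on $Q$ for all $i<j$. By (P1), (12), (3) and (5), at each point of $Q$ the vector $\nu$ lies within $0.007$ of the unit vector in the direction of $m+(\Psi_\xi/\Psi_t)e$. In particular, $\langle\nu,m\rangle\ge0.7$. The slopes
$$a=\frac{\langle\nu,e\rangle}{\langle\nu,m\rangle},\qquad\sigma=\frac{\langle\nu,v\rangle}{\langle\nu,m\rangle}$$
therefore satisfy $|a-\Psi_\xi/\Psi_t|\le0.015$ and $|\sigma|\le0.01$. By (P1) and (P3), we have on $Q$
$$|\sigma|\le0.01,\qquad|a|\le1.02,\qquad|a(q(y_i,r))-(-1)^i|\le0.02.\tag{13}$$

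We next describe a move that transports a positive value of $\sigma$. Let $p=q(y,r)\in Q$ with $\sigma(p)>0$, and let $y'=y-(\Delta t,\Delta\xi)$. Suppose that $b=\Delta t+a(p)\Delta\xi>0$, and put
$$p'=q\big(y',\,r+b/\sigma(p)\big).$$
Then $\langle G(p),p'-p\rangle=0$. If $p'\in Q$, pseudomonotonicity gives $\langle G(p'),p'-p\rangle\ge0$, that is,
$$\sigma(p')\ge\frac{b'}b\,\sigma(p),\qquad b'=\Delta t+a(p')\Delta\xi.\tag{14}$$

Suppose that $\sigma(u)\ge1/j$. First move from $u$ to the node $y_i$ with $20\le t_0-(i+\frac12)<21$. Here $|\Delta\xi|\le5.25$, so $14\le b\le27$. The new point has $r\le27j$ and lies in $Q$. Also $b'\ge14$, so its slope is at least $1/(2j)$.

Now move successively to $y_{i-1},\dots,y_{i-j}$. Since
$$y_l-y_{l-1}=\big(1,\,-(-1)^l/2\big),$$
(13) gives $0.49\le b\le0.51$ at each move, and $b'\ge1.49$ provided the new point is in $Q$. By (14), the slope then at least doubles. Inductively, the total further increase of $r$ is at most
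$$0.51\cdot2j\,(1+\tfrac12+\tfrac14+\cdots)<3j,$$
while $|t-t_0|\le21+j$. So all the points do lie in $Q$. At the last one, $\sigma\ge2^{j-1}/j$, contrary to (13).

Hence $\sigma(u)<1/j$, and $\langle\nu(u),v\rangle\le1/j$. Finally,
$$\langle\nu(u),u\rangle\le\|P_jx\|/j+d_j(x)+|s|\le3/j.\qquad\Box$$

**Proof of Theorem 3.1.** The assertion about the solution set is part of Lemma 3.2. Consider the pairwise disjoint sets
$$S_j=\Big\{(x,s)\in B_1:\ D_{j-1}(x)\le0<D_j(x),\ \ |s|\le3\eta_j+\min\{\eta_j,\tfrac12D_j(x)\}\Big\}\subset T_j.$$

Take $x\in A_{1000}$ with $\|x\|=0.9$, and let $j_0>1000$ be the first index with $D_{j_0}(x)>0$. The function $D_{j_0-1}$ is convex and negative at $0$. After multiplying $x$ by a factor slightly less than $1$, we therefore have $D_{j_0-1}(x)<0<D_{j_0}(x)$. Let $U\subset S_{j_0}$ be an open neighborhood of $(x,0)$ on which the norm exceeds $3/4$. It does not depend on $K$ or $G$.

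Let $u^0\in U$. Since $G(0)=0$, pseudomonotonicity and Proposition 2.2(a) give $\|u^k\|\le1$ for all $k$.

Suppose that $u^k=(x^k,s^k)\in S_j$. By Lemma 3.3(c), both projections in (1) are inactive, $\bar u^k\in T_j$, and
$$\|\bar u^k-u^k\|\le\eta_j/50,\qquad u^{k+1}=u^k-h_k\nu(\bar u^k),\qquad h_k:=\alpha_k\|G(\bar u^k)\|\le\eta_j/50.$$
Along this step, $m_{j-1}$ and $m_j$ differ from their values at $\bar u^k$ by less than $0.1$. Lemma 3.3(a) therefore gives
$$h_k/2\le D_i(x^k)-D_i(x^{k+1})\le h_k\qquad(i=j-1,j).\tag{15}$$
Using Lemma 3.3(b) when $|s^k|>2.5\eta_j$, and the bound on $h_k$ otherwise, we get
$$|s^{k+1}|\le\max\{3\eta_j,\ |s^k|-h_k/2\}\le3\eta_j+\min\{\eta_j,\tfrac12D_j(x^{k+1})_+\}.$$

If $D_j(x^{k+1})>0$, it follows that $u^{k+1}\in S_j$. Otherwise $|s^{k+1}|\le3\eta_j\le4\eta_{j+1}$, and (11) gives
$$D_{j+1}(x^{k+1})\ge\frac1{2j^2}-\eta_j\ge2\eta_{j+1},$$
so $u^{k+1}\in S_{j+1}$. Thus the iterates stay in the sets $S_{j_0},S_{j_0+1},\dots$ and visit them in this order.

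Let $I_j=\{k:u^k\in S_j\}$. For $k\in I_j$ we have $D_j(x^k)\le0.03/j$ and $D_j(x^{k+1})\ge-\eta_j$. Summing (15) gives
$$\sum_{k\in I_j}h_k\le1/j.\tag{16}$$
Call $k\in I_j$ *exceptional* if $D_{j-1}(x^k)>-2j^{-2}$ or $D_j(x^k)<2j^{-2}$. By (15), the steps of each of these two kinds are consecutive and have total length at most $2(2j^{-2}+\eta_j)\le5j^{-2}$.

For the other $k\in I_j$, Lemma 3.4 applies at $\bar u^k$ and gives $\langle\nu(\bar u^k),u^k\rangle\le4/j$. For exceptional $k$, this inner product is at most $1$. Hence
$$\sum_{k\in I_j}\big(\|u^k\|^2-\|u^{k+1}\|^2\big)\le2\sum_{k\in I_j}h_k\langle\nu(\bar u^k),u^k\rangle\le\frac{28}{j^2}.$$
Consequently, for all $k$,
$$\|u^k\|^2\ge\frac9{16}-28\sum_{j>1000}j^{-2}>\frac14 .$$

Finally, let $\sum_k\alpha_k=+\infty$. If some $I_j$ were infinite, (16) would make $u^k$ converge to a nonzero point of $B_1$, where $G\ne0$. Since $h_k\ge(1-L)\alpha_k\|G(u^k)\|$, this would contradict (16). So the index $j$ with $u^k\in S_j$ tends to infinity. As $d_j(x^k)\le1.03/j$ and $|s^k|\le4\eta_j$, every coordinate of the bounded sequence $\{u^k\}$ tends to zero. Thus $u^k$ converges weakly to $0$. $\Box$

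## 4 Further Analysis

We first show that the rate in [1, Theorem 3.2], and any other prescribed rate, can fail robustly in the plane.

**Example 4.1** Let $\varphi:[0,\infty)\to(0,\frac12]$ be nonincreasing with limit $0$. We construct a Lipschitz pseudomonotone $F:\mathbb R^2\to\mathbb R^2$ with the following property. *If $K\supset B_3$ and $G:K\to\mathbb R^2$ is pseudomonotone with $\operatorname{Lip}(G-F)\le\delta$, then $\operatorname{Sol}(K,G)=\{0\}$ and $G$ is not strongly pseudomonotone. Moreover, for $u^0=(1,0)$ and all $\alpha_k\in(0,1]$,*
$$\|u^k\|\ge\varphi\Big(\sum_{i<k}\alpha_i\Big)\qquad\forall k\ge0.\tag{17}$$

For $y\ge0$, put
$$w_0(y)=\inf_{T\ge0}\Big\{\frac{\varphi(T)}{1+T}+(y-2\varphi(T))_+\Big\},\qquad w(y)=\frac1{10}\int_0^y\min\{w_0,1\},$$
and extend $w$ to an odd function. The function $w_0$ is continuous, nondecreasing, and zero only at $0$. Hence $w$ is strictly increasing and $\frac1{10}$-Lipschitz, with
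$$w(y)=o(y)\quad(y\to0),\qquad w(2\varphi(T))\le\frac{\varphi(T)}{1+T}.$$
Apply Lemma 3.2 to $f(x,s)=\int_0^xw+s^2/2$ and $e=(0,1)$.

By (5), we have $\operatorname{sign}(s)\langle\nu,e\rangle\ge1/2$ at points of $B_2$ with $x>0$ and $|s|\ge w(x)$. Comparing the points $(x,\pm w(x))$ as in Lemma 3.3(c), we obtain
$$\|G(x,s)\|\le7Lw(x)\quad\text{on}\quad V=\{(x,s)\in B_1:\ x>0,\ |s|\le2w(x)\}.$$
Strong pseudomonotonicity would imply $\|G(u)\|\ge\gamma\|u\|$, which is impossible because $w(x)=o(x)$.

The iterates stay in $B_1$ by Proposition 2.2(a). If $u^k=(x^k,s^k)\in V$, then both $\|\bar u^k-u^k\|$ and $h_k=\|u^{k+1}-u^k\|$ are at most $\alpha_kw(x^k)/100$. In particular $x^{k+1}>0$, and $u^{k+1}\in V$ if $|s^k|\le1.5w(x^k)$. In the remaining case, the sign estimate applies at $\bar u^k$ and gives
$$|s^{k+1}|\le|s^k|-h_k/2\le2w(x^{k+1}).$$
So all iterates lie in $V$.

Put $\Theta(x)=\int_x^1dy/w(y)$. Since $w\ge w(x^k)/2$ between $x^k$ and $x^{k+1}$, we have $\Theta(x^{k+1})\le\Theta(x^k)+\alpha_k$. Thus $\Theta(x^k)\le\sum_{i<k}\alpha_i$. On the other hand,
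$$\Theta(\varphi(T))\ge\frac{\varphi(T)}{w(2\varphi(T))}\ge1+T.$$
As $\Theta$ is decreasing, (17) follows.

For this $F$, no Lipschitz regularizer $\Phi$, even one chosen with full knowledge of $F$, makes $F+\varepsilon\Phi$ strongly pseudomonotone along a sequence $\varepsilon\to0$.

Next, we check that the perturbed mapping must be required to remain pseudomonotone.

**Example 4.2** Let $F$ be as in Theorem 3.1 and let $G=F+\varepsilon I$ with $0<\varepsilon\le\delta$. Then $\langle G(u),u\rangle\ge\varepsilon\|u\|^2$. By Proposition 2.2(c), the EGM converges in norm under (2). Thus the pseudomonotonicity of $G$ cannot be omitted from Theorem 3.1.

Finally, infinite dimension is necessary in Theorem 3.1. On a finite dimensional ball with the unique solution at its center, a small pseudomonotone perturbation can always restore convergence. By Example 4.1, it cannot in general restore a rate. The proof adapts the classical device of convexifying by a rapidly increasing function (compare [9]).

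**Proposition 4.3** *Let $K=B_3\subset\mathbb R^N$, and let $F:K\to\mathbb R^N$ be Lipschitz and pseudomonotone with $\operatorname{Sol}(K,F)=\{0\}$. There is a Lipschitz mapping $\Phi$ such that, for every $\varepsilon>0$, the mapping $G=F+\varepsilon\Phi$ is pseudomonotone and every sequence (1) with stepsizes (2) converges to $0$.*

**Proof.** Put $C=\operatorname{Lip}(F)$ and $\mu(r)=\min_{\|u\|=r}\|F(u)\|$. Then $\mu$ is $C$-Lipschitz, $\mu(0)=0$, and $\mu>0$ on $(0,3]$. Define
$$\theta(r)=\exp\Big(-3C^2\int_r^3\mu^{-2}\Big),\qquad\Phi(u)=\theta(\|u\|)u,\qquad\Phi(0)=0.$$
For $r\le3/2$, integration over $[r,r+\mu(r)/C]$ gives $\theta(r)\le\exp(-3C/(4\mu(r)))$. Hence $\theta'=3C^2\theta/\mu^2$ is bounded, and $\Phi$ is Lipschitz. Since
$$\langle G(u),u\rangle\ge\varepsilon\theta(\|u\|)\|u\|^2,$$
convergence follows from Proposition 2.2(c). This inequality and $G(0)=0$ also give the implication in Definition 2.1 for the endpoints of any segment containing $0$.

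Consider a segment $u(t)=u(0)+tv$ in $K\setminus\{0\}$, with $\|v\|=1$. Put
$$r=\|u(t)\|,\qquad\chi=\langle F(u(t)),v\rangle,\qquad\psi=\langle\Phi(u(t)),v\rangle.$$
An interior point $u$ of the segment is interior to $K$. Let $v'$ be the projection of $v$ onto $F(u)^\perp$. For small $\tau>0$, pseudomonotonicity gives $\langle F(u+\tau v')-F(u),v'\rangle\ge0$. Hence
$$\langle F(u+\tau v)-F(u),v\rangle\ge-2C\tau\|v-v'\|,$$
and so $\chi'\ge-2C|\chi|/\mu(r)$ almost everywhere.

With $c=\langle u,v\rangle/r$, and using $r\le3$, we also have
$$\psi'=\theta+r\theta'c^2\ge2|c|\sqrt{r\theta\theta'}\ge\frac{2C}{\mu(r)}|\psi|.$$
Therefore
$$(\chi+\varepsilon\psi)'\ge-\frac{2C}{\mu(r)}\,|\chi+\varepsilon\psi|$$
almost everywhere. By Gronwall's inequality, $\chi+\varepsilon\psi$ stays nonnegative if it is nonnegative at the start of the segment. Thus $G$ is pseudomonotone. $\Box$

Theorem 3.1 and Example 4.1 concern perturbations with a small Lipschitz constant, and make no claim about perturbations that are only uniformly small. In the Lipschitz norm, they show that neither the norm convergence of [1] in infinite dimension nor its rate in the plane extends to a dense set of pseudomonotone problems.

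## References

1. P. D. Khanh, *A new extragradient method for strongly pseudomonotone variational inequalities*, Numer. Funct. Anal. Optim. 37 (2016), 1131–1143. Numbering follows the preprint of April 25, 2012.
2. G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody 12 (1976), 747–756.
3. P. T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl. 176 (2018), 399–409.
4. A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. 22 (1975), 81–86.
5. J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. 28 (1978), 369–376.
6. O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403–419.
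7. H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57 (2004), 35–61.
8. N. N. Tam, J.-C. Yao and N. D. Yen, *Solution methods for pseudomonotone variational inequalities*, J. Optim. Theory Appl. 138 (2008), 253–273.
9. Y. Kannai, *Concavifiability and constructions of concave utility functions*, J. Math. Econom. 4 (1977), 1–56.
10. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.
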